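\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}

\title{Efficient GMM Estimation under Functional Dependence\\ on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives the semiparametric efficiency bound for smooth moment restrictions that hold at each node of one large network with at most polylogarithmic degrees. The data are functions of independent node-level shocks whose influence decays geometrically, faster than neighborhoods grow, and the covariance matrix of the moments is well conditioned. The bound is the variance of infeasible generalized least squares. Given a root-$n$ consistent starting value, a one-step GMM estimator attains it with no parametric model of the dependence. This requires that Jacobians and covariances be approximately determined by local network structure, and that neighborhoods of each fixed radius have average size $(\log n)^{o(1)}$. The sparsity requirement is sharp: on Erd\H{o}s--R\'enyi networks whose mean degree is a positive power of $\log n$, no estimator attains the bound throughout the model. On networks of bounded degree without covariates, ordinary two-step GMM is efficient throughout the model if and only if, at every radius, almost all nodes have isomorphic neighborhoods.
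\end{abstract}

\section{Introduction}

A large-sample theory is now available for data observed on a single network. \citet*[henceforth KMS]{KMS} prove a law of large numbers and a central limit theorem, and propose a network HAC variance estimator. \citet{Sasaki} adds a uniform law of large numbers and deduces that GMM and M estimators are consistent and asymptotically normal. \citet{SZ} treat high-dimensional means under functional dependence.

These results leave open whether the estimators use the data well. The moment restriction in \citet{Sasaki} holds at every node, but his estimators weight all nodes equally, and the network enters only through a variance estimate. For independent data, \citet{Chamberlain} found the greatest precision that moment restrictions permit. Two obstacles arise on a network. First, a lower bound needs local alternatives that satisfy all $n$ restrictions exactly and remain weakly dependent. They cannot be built from independent blocks, because networks with rapidly growing neighborhoods need not split into blocks with small boundaries. Second, an efficient estimator must in effect invert the covariance matrix of the whole sample, from one observation of that sample.

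This paper overcomes both obstacles for functions of independent node-level shocks, one of the main classes of $\psi$-dependent processes in KMS. We assume smooth moment functions, a well conditioned covariance matrix, at most polylogarithmic degrees, and geometric decay of dependence that outpaces the growth of neighborhoods. There are four results.
\begin{enumerate}
\item No estimator improves on the variance of infeasible generalized least squares (GLS), in the sense of the convolution and local asymptotic minimax theorems. The least favorable alternatives are again functions of independent shocks, and their decay exponent is arbitrarily close to the original one (Theorem \ref{th:lf} and Corollary \ref{cor:bound}).
\item Suppose that neighborhoods of each fixed radius have average size $(\log n)^{o(1)}$, and that nodes with the same surroundings have nearly the same Jacobians and covariances. Then one GMM step from a root-$n$ consistent estimator attains the bound (Theorem \ref{th:est}). Its tuning depends only on the network and the covariates.
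\item On Erd\H{o}s--R\'enyi networks, this sparsity condition holds when the mean degree is $(\log n)^{o(1)}$. When the mean degree is a positive power of $\log n$, no estimator attains the bound throughout the model (Theorem \ref{th:er}).
\item With bounded degrees and no covariates, two-step GMM is efficient throughout the model exactly when the networks are locally transitive, as rings and square lattices are (Theorem \ref{th:gmm}).
\end{enumerate}

The closest work on networks is \citet{Park}. In a design-based model of spillovers, he bounds the variances of GMM estimators built from a class of unit-level moments, and approaches that bound with growing dictionaries. Our lower bound applies to all estimators. \citet{Lee} finds the best instruments in a spatial autoregression with parametric error dependence, and \citet{GW} study efficient empirical estimators for Gibbs fields on a lattice. For time series, see \citet{Hansen}, \citet{CF}, and the convolution and minimax bounds in \citet{TS}.

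Several ideas below are borrowed. The GLS form of the optimal estimating equation is classical \citep[e.g.,][]{LZ}. Feasible efficient estimation with independent data goes back to \citet{Robinson} and \citet{Newey}, and the use of many instruments with a robust weighting matrix to \citet{Cragg} and \citet{DIN}. We classify nodes by their rooted neighborhoods, as in \citet{BS}. The coupling in Lemma \ref{lem:couple} is in the spirit of perfect simulation \citep{FFG}. Theorem \ref{th:er} reduces to the unequal-variance problem of \citet{NS}, and Theorem \ref{th:gmm} is a network counterpart of the efficiency of the sample mean in \citet{Grenander}.

Section \ref{sec:setup} describes the model and Section \ref{sec:bound} gives the bound. Section \ref{sec:est} studies its attainment. Section \ref{sec:gmm} returns to ordinary GMM and M estimators, and Section \ref{sec:summary} discusses the scope of the results. The proofs are in the appendix.

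\section{The Setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_p$ for the $L^p$ norm. If a vector $a$ stacks one block $a_i$ per node, then $|a|_\infty=\max_i\|a_i\|$. A sequence is \emph{moderate} if it is $O((\log n)^K)$ for some $K$, and \emph{negligible} if it is $O((\log n)^{-K})$ for every $K$. The symbols $c,C$ denote positive constants and $L_n$ denotes a moderate sequence. All three may change from line to line. Assumptions need only hold for large $n$.

\subsection{Functionally Dependent Processes}

Let $G_n$ be an undirected network on $N_n=\{1,\dots,n\}$ with path distance $d_n$, and put
\[
N_n(i;s)=\{j:d_n(i,j)\le s\},\qquad V_n(s)=\max_i|N_n(i;s)|.
\]
Node $i$ may carry covariates $x_{n,i}\in[0,1]^{d_x}$. The network and the covariates are observed and treated as fixed. The observations are
\[
Y_{n,i}=\phi_{n,i}(\e_1,\dots,\e_n)\in\mathcal Y,
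\]
where $\mathcal Y\subset\R^v$ is closed and convex, the functions $\phi_{n,i}$ are unknown, and the shocks $\e_i$ are independent and uniform on $[0,1]$. Uniformity is a normalization, since one uniform variable can encode any random vector. Covariates may be included among the coordinates of $Y_{n,i}$. Following KMS (Section 2.4.3) and \citet{Wu}, we measure dependence by the influence of distant shocks:
\[
\vartheta_{n,s}=\max_i\bigl\|Y_{n,i}-E[Y_{n,i}\mid \e_j,\ j\in N_n(i;s)]\bigr\|_p .
\]

\begin{assumption}[Growth and Decay]\label{a:dep}
There are $p>4$, $\gamma>1$, and moderate sequences $L_n$ and $\lambda_n$ with $\inf_n\lambda_n>1$, such that $\max_i\|Y_{n,i}\|_p=O(1)$ and
\[
V_n(s)\le L_n\lambda_n^{s},\qquad \vartheta_{n,s}\le L_n\lambda_n^{-\gamma s}\qquad\text{for all }s\ge0 .
\]
\end{assumption}

Such an array is $\psi$-dependent, by the argument of KMS (Proposition 2.3). On networks of polynomial growth, any geometric decay is allowed. If links form independently and expected degrees are at most $\pi$, the growth condition holds with probability approaching one for any constant $\lambda_n=\lambda>\max\{\pi,1\}$. Indeed, by Chernoff's bound, each shell is then at most $\lambda$ times as large as the previous one, plus $C\log n$. A linear-in-means model with peer coefficient $\rho$ and errors that depend on shocks within a fixed distance has $\vartheta_{n,s}\le C|\rho|^s$, so it is covered when $|\rho|\lambda<1$.

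\subsection{Moment Restrictions}

Let $\Theta\subset\R^d$ be compact and convex, and let $f:\mathcal Y\times\Theta\to\R^m$ be a known function with $m\times d$ Jacobian $\nabla_\theta f$.

\begin{assumption}[Smoothness]\label{a:smooth}
Uniformly in $\theta$, both $f(\cdot,\theta)$ and $\nabla_\theta f(\cdot,\theta)$ are Lipschitz and bounded in norm by $C(1+\|y\|)$. Moreover,
$\|\nabla_\theta f(y,\theta)-\nabla_\theta f(y,\theta')\|\le C(1+\|y\|)\|\theta-\theta'\|$.
\end{assumption}

The true parameter $\theta_n$ may vary with $n$, so that local alternatives can belong to the model. Let $F_n(\theta)\in\R^{nm}$ stack the vectors $f(Y_{n,i},\theta)$, and define
\[
F_n=F_n(\theta_n),\qquad \Gamma_n=\Var(F_n),\qquad D_n=E\nabla_\theta F_n(\theta_n),\qquad
\I_n=\frac1nD_n^\top\Gamma_n^{-1}D_n .
\]
The blocks of $F_n$, $\Gamma_n$, and $D_n$ are written $F_i$, $\Gamma_{ij}$, and $D_i$.

\begin{assumption}[Moment Restriction and Nondegeneracy]\label{a:mom}
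(i) $Ef(Y_{n,i},\theta_n)=0$ for every $i\in N_n$, and $\theta_n$ converges to an interior point of $\Theta$.
(ii) The eigenvalues of $\Gamma_n$ and $\I_n$ lie in a fixed interval $[\underline c,\overline c]\subset(0,\infty)$.
\end{assumption}

Part (i) is the restriction used by \citet{Sasaki}. Since the network and the covariates are fixed, it is a conditional moment restriction, and in a regression model $f$ should be the residual. The matrix $\I_n^{-1}$ is the asymptotic variance associated with the infeasible GLS equation $D_n^\top\Gamma_n^{-1}F_n(\theta)=0$.

\section{Efficiency Bound}\label{sec:bound}

Let $P_n$ be the law of the shocks. The first theorem shows that the means of all $n$ moment vectors can be moved to prescribed values, at the cost familiar from Gaussian data, while weak dependence is preserved.

\begin{theorem}[Least Favorable Alternatives]\label{th:lf}
Suppose that Assumptions \ref{a:dep}--\ref{a:mom} hold. Fix $h\in\R^d$ and vectors $\nu_n\in\R^{nm}$ such that $\|\nu_n\|=O(1)$ and $\sqrt n|\nu_n|_\infty$ is moderate. For large $n$ there is a law $Q_n\ll P_n$ with the following properties.
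\begin{enumerate}
\item[(i)] $E_{Q_n}F_n(\theta_n+h/\sqrt n)=\nu_n$.
\item[(ii)] With $a_n=\Gamma_n^{-1}(\nu_n-D_nh/\sqrt n)$,
\[
\log\frac{dQ_n}{dP_n}=a_n^\top F_n-\frac12a_n^\top\Gamma_na_n+o_{P_n}(1).
\]
Under $P_n$, $a_n^\top F_n\stackrel d\to N(0,\sigma^2)$ whenever $a_n^\top\Gamma_na_n\to\sigma^2$.
\item[(iii)] Under $Q_n$, the observations can be represented as functions of new independent node-level shocks. For any $p'\in(4,p)$, $\delta\in(0,1)$, and $K>0$, the $L^{p'}$ dependence coefficients of this representation satisfy, for large $n$,
\[
\vartheta'_{n,s}\le C\vartheta_{n,\lceil(1-\delta)s\rceil}+\lambda_n^{-Ks}\qquad\text{for all }s\ge0 .
\]
\item[(iv)] If $\nu_n=0$, the new array satisfies Assumptions \ref{a:dep}--\ref{a:mom}, with true parameter $\theta_n+h/\sqrt n$ and information matrix $\I_n+o(1)$. It satisfies Assumptions \ref{a:sparse} and \ref{a:hom} below whenever the original array does.
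\end{enumerate}
\end{theorem}

Write $Q_{n,h}$ for the law obtained with $\nu_n=0$. An estimator $T_n$ is \emph{regular} if $\sqrt n(T_n-\theta_n)-h$ has a limit law under $Q_{n,h}$ that does not depend on $h$.

\begin{corollary}[Efficiency Bound]\label{cor:bound}
Suppose that Assumptions \ref{a:dep}--\ref{a:mom} hold and $\I_n\to\I$.
\begin{enumerate}
\item[(i)] The limit law of a regular estimator is the convolution of $N(0,\I^{-1})$ with a probability measure.
\item[(ii)] For every estimator $T_n$ and every loss $\ell\ge0$ with closed, convex, symmetric sublevel sets,
\[
\sup_{S\subset\R^d\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in S}\,E_{Q_{n,h}}\ell\bigl(\sqrt n(T_n-\theta_n)-h\bigr)\ \ge\ \int\ell\,dN(0,\I^{-1}).
\]
\end{enumerate}
\end{corollary}

Enlarging the model, for instance to general $\psi$-dependent arrays, cannot invalidate a lower bound. The corollary therefore also holds in a larger model, at every array that satisfies its hypotheses.

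\section{Efficient Estimation}\label{sec:est}

\subsection{Sparsity and Local Homogeneity}

To learn the GLS weights from one network, similar configurations must recur within it.

\begin{definition}[Types and Locality]
An \emph{$r$-isomorphism} from $i$ to $i'$ is an isomorphism $\tau$ between the subnetworks induced on $N_n(i;r)$ and $N_n(i';r)$ such that $\tau(i)=i'$ and $\lfloor2^rx_{n,\tau(j)}\rfloor=\lfloor2^rx_{n,j}\rfloor$, coordinatewise, for all $j$. Two nodes have the same \emph{$r$-type} if there is such a map. An array $(u_i)$ is \emph{$r$-local} if $u_i$ depends only on the $r$-type of $i$. An array $(M_{ij})$ is \emph{$r$-local} if $M_{ij}=0$ for $d_n(i,j)>r$, and $M_{ij}=M_{\tau(i)\tau(j)}$ for every $r$-isomorphism $\tau$ from $i$ and every $j\in N_n(i;r)$.
\end{definition}

\begin{assumption}[Sparsity]\label{a:sparse}
For every fixed $r$, $n^{-1}\sum_i|N_n(i;r)|=(\log n)^{o(1)}$.
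\end{assumption}

\begin{assumption}[Local Homogeneity]\label{a:hom}
For every $\delta>0$ there is an integer $r$ such that, for large $n$, some $r$-local arrays $(D^\circ_i)$ and $(\Gamma^\circ_{ij})$ satisfy $\max_i(\|D_i^\circ\|+\sum_j\|\Gamma^\circ_{ij}\|)\le r$ and
\[
\frac1n\sum_i\Bigl(\|D_i-D^\circ_i\|+\sum_j\|\Gamma_{ij}-\Gamma^\circ_{ij}\|\Bigr)^2\le\delta^2 .
\]
\end{assumption}

Assumption \ref{a:hom} takes the place of stationarity. It imposes no functional form, and it does not require the networks to converge in any sense. The next proposition derives it from the requirement that outcomes not depend on the labels of the nodes.

\begin{proposition}\label{prop:anon}
Let Assumptions \ref{a:dep} and \ref{a:smooth} hold with a constant $\lambda_n=\lambda$. Suppose that $\vartheta_{n,s}\le C\lambda^{-\gamma s}$ and $n^{-1}\sum_i|N_n(i;s)|^3\le C\lambda^{3s}$ for all $s$. Suppose also that for every $\delta>0$ there is $t$ such that, for large $n$, each $Y_{n,i}$ is within $\delta$ in $L^2$ of a $\mathcal Y$-valued function of the shocks in $N_n(i;t)$, and $t$-isomorphisms carry these functions into one another. Then Assumption \ref{a:hom} holds.
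\end{proposition}

\subsection{Asymptotic Normality and Efficiency}\label{sec:estimator}

Fix $\kappa,\beta>0$ with $3\kappa+2\beta<1$. Call a node \emph{$r$-rare} if fewer than $n^{1-\kappa}$ nodes have its $r$-type. Let $r_n$ be the largest integer $r\in[2,\log n]$ for which at most $n/r$ nodes are $r$-rare. Partition the nodes that are not $r_n$-rare into \emph{cells} according to their $r_n$-type, and add the rare nodes to a largest cell. If no such $r$ exists, use one cell. For the resulting cells $C_1,C_2,\dots$, define the instrument matrix $Z$ by the blocks
\[
Z_{ik}=|C_k|^{-1/2}\,1\{i\in C_k\}\,I_m .
\]
Let the bandwidth $b_n$ be the largest integer $b\le n$ with $V_n(b)\le n^\beta$.

Take any $\tilde\theta\in\Theta$ with $\tilde\theta-\theta_n=O_p(n^{-1/2})$.\footnote{Let $g_n(\theta)=n^{-1}\sum_iz_{n,i}^\top f(Y_{n,i},\theta)$ for known bounded instruments, and suppose that $\|Eg_n(\theta)\|\ge c\|\theta-\theta_n\|$. Then a minimizer of $\|g_n\|$ qualifies. Lemma \ref{lem:cov} and the finite-net argument of \citet[Theorem 1]{Sasaki} give $\sup_\theta\|\nabla_\theta g_n-E\nabla_\theta g_n\|=o_p(1)$, so $(c-o_p(1))\|\tilde\theta-\theta_n\|\le2\|g_n(\theta_n)\|=O_p(n^{-1/2})$.} Define
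\begin{gather*}
\hat\Gamma_{ij}=f(Y_{n,i},\tilde\theta)f(Y_{n,j},\tilde\theta)^\top1\{d_n(i,j)\le b_n\},\qquad
\hat\Omega=Z^\top\hat\Gamma Z,\qquad
\hat A=n^{-1/2}Z^\top\nabla_\theta F_n(\tilde\theta),\\
\hat\I=\hat A^\top\hat\Omega^{-1}\hat A,\qquad
\hat\theta=\tilde\theta-n^{-1/2}\hat\I^{-1}\hat A^\top\hat\Omega^{-1}Z^\top F_n(\tilde\theta).
\end{gather*}
The inverses exist with probability approaching one under the conditions of the next theorem. For comparison, put
\[
\I_n(Z)=\frac1nD_n^\top Z(Z^\top\Gamma_nZ)^{-1}Z^\top D_n,\qquad
\bar\I_n=\bar D_n^\top\bar\Gamma_n^{-1}\bar D_n,
\]
where $\bar D_n=n^{-1}\sum_iD_i$ and $\bar\Gamma_n=n^{-1}\sum_{i,j}\Gamma_{ij}$. The matrix $\bar\I_n$ is the inverse of the asymptotic variance of ordinary two-step GMM.

\begin{theorem}[Efficient Estimation]\label{th:est}
Suppose that Assumptions \ref{a:dep}--\ref{a:mom} hold and $\tilde\theta-\theta_n=O_p(n^{-1/2})$.
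\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:sparse} and \ref{a:hom},
\[
\I_n^{1/2}\sqrt n(\hat\theta-\theta_n)\stackrel d\to N(0,I_d)\qquad\text{and}\qquad\hat\I-\I_n\stackrel p\to0 .
\]
\item[(ii)] Without those two assumptions, suppose that the eigenvalues of $\bar\I_n$ are bounded away from zero. Then the same conclusions hold with $\I_n(Z)$ in place of $\I_n$, and $\I_n(Z)\succeq\bar\I_n$.
\end{enumerate}
\end{theorem}

Part (i) also applies under each $Q_{n,h}$. The assumptions carry over by Theorem \ref{th:lf}(iv), and the rate of $\tilde\theta$ carries over by contiguity. Hence, when $\I_n\to\I$, the estimator is regular and attains the bounds of Corollary \ref{cor:bound}, for bounded continuous losses in the case of the minimax bound. Part (ii) says that if homogeneity fails, inference remains valid and asymptotically no less precise than with two-step GMM.

\subsection{Sharpness of the Sparsity Condition}

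\begin{theorem}[Degree Threshold]\label{th:er}
Let links form independently with probability $\pi_n/n$, where $\pi_n\ge1$ is moderate, and let there be no covariates. There are sets $\mathcal G_n$ of networks, with probability tending to one, such that the following holds along every sequence $G_n\in\mathcal G_n$.
\begin{enumerate}
\item[(i)] If $\pi_n=(\log n)^{o(1)}$, then Assumption \ref{a:sparse} holds.
\item[(ii)] Suppose that $\pi_n\ge(\log n)^\delta$ for some $\delta>0$, and let $f(y,\theta)=y-\theta$. There is a collection of Gaussian arrays, each satisfying Assumptions \ref{a:dep}--\ref{a:mom} and \ref{a:hom} with $\I_n\to5/8$, such that no estimator $T_n$ has $\sqrt n(T_n-\theta_n)\stackrel d\to N(0,8/5)$ under all of them.
\end{enumerate}
\end{theorem}

In case (ii), a neighborhood of fixed radius identifies almost every node. Local homogeneity then no longer allows information to be pooled across nodes.

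\subsection{Guide in Practice}

First, choose the exponents, for example $\kappa=1/8$ and $\beta=1/4$, and compute the cells and the bandwidth. Second, obtain $\tilde\theta$ by ordinary GMM. Third, compute $\hat\theta$, and use $\hat\I^{-1}/n$ as its estimated covariance matrix.

The number of types grows quickly with the radius, so the bound may be approached slowly. The proof of Theorem \ref{th:est}(ii) uses only that the cells are nonrandom and have at least $n^{1-\kappa}$ members. A coarser partition, such as one by degree, therefore retains both validity and the comparison with two-step GMM.

\section{GMM and M Estimation}\label{sec:gmm}

\subsection{Efficiency of the GMM Estimator}

Call the networks \emph{locally transitive} if, for every $r$, a single $r$-type contains $n-o(n)$ nodes.

\begin{theorem}[Efficiency of Two-Step GMM]\label{th:gmm}
Suppose that degrees are bounded and there are no covariates.
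\begin{enumerate}
\item[(i)] If the networks are locally transitive, then $\I_n-\bar\I_n\to0$ under Assumptions \ref{a:dep}--\ref{a:mom} and \ref{a:hom}.
\item[(ii)] Otherwise, some Gaussian array with identical $N(\theta_n,1)$ marginals satisfies Assumptions \ref{a:dep}--\ref{a:hom} for $f(y,\theta)=y-\theta$, and has $\limsup_n\I_n/\bar\I_n>1$.
\end{enumerate}
\end{theorem}

Thus equal degrees and identical marginals do not suffice for efficiency. The loss can be large. If half of the nodes are isolated and the rest form cliques of size $k$ with correlation $1/2$, then $\I_n/\bar\I_n>(k+3)/8$.

The gain over two-step GMM comes from imposing the restriction node by node. Suppose that a researcher maintains only $\sum_iEf(Y_{n,i},\theta)=0$. In Theorem \ref{th:lf}, take $\nu_n=D_nh/\sqrt n+\Gamma_na_n$, where every block of $a_n$ equals $-\bar\Gamma_n^{-1}\bar D_nh/\sqrt n$. This choice is allowed by Lemma \ref{lem:cov}, and the blocks of $\nu_n$ sum to zero. If $\bar\I_n$ has a nonsingular limit, the proof of Corollary \ref{cor:bound} then shows that the two-step GMM variance is a lower bound in this larger model.

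\subsection{Efficiency in M Estimation}

If $\theta_n$ maximizes the expected criterion at every node, the first-order conditions have the form in Assumption \ref{a:mom}(i). Under the remaining assumptions, our results apply to the model that these conditions define.

For discrete choice they cover the full marginal likelihood model. Suppose that node $i$ chooses $k\in\{0,\dots,m\}$ with probability $p_k(x_{n,i},\theta)$. Let $f$ stack the differences between the choice indicators and these probabilities for $k\ge1$. Assumption \ref{a:mom}(i) is then equivalent to correct specification of the marginals. Since $Q_{n,h}\ll P_n$, the alternatives are discrete choice models too. So, under the hypotheses of Theorem \ref{th:est}(i), $\hat\theta$ is efficient in probit and logit models with unknown network dependence. The pseudo maximum likelihood estimator uses the instruments $\Gamma_{ii}^{-1}D_i$ in place of $\Gamma_n^{-1}D_n$, and \eqref{eq:proj} below gives the information that these instruments lose.

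\section{Summary and Discussions}\label{sec:summary}

For functionally dependent data on sparse, locally homogeneous networks, the infeasible GLS variance is both a lower bound and attainable. With bounded degrees and no covariates, ordinary GMM reaches it throughout the model only when almost all nodes look alike.

The scope of these results is limited in three ways. The proofs use the representation by independent shocks, so they do not give the bound at every $\psi$-dependent array. Degrees of polynomial order are excluded. Finally, exact restrictions on the dependence, such as known independence beyond a given distance, supply further moment conditions and may lower the bound.

\appendix
\section*{Appendix}

We drop the subscript $n$ where convenient and take $n$ to be large. The lemmas are stated under Assumptions \ref{a:dep}--\ref{a:mom}, although Lemma \ref{lem:cov} does not use Assumption \ref{a:mom}.

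\section{Proofs}

\subsection{Auxiliary Lemmas}

For a set $S$ of nodes, let $E_{S,s}$ denote conditional expectation given the shocks within distance $s$ of $S$. A random vector $W$ is \emph{localized at $S$ in $L^q$} if, for some $\gamma'>1$,
\[
\|W\|_q\le L_n\qquad\text{and}\qquad\|W-E_{S,s}W\|_q\le L_n\lambda^{-\gamma's}\quad\text{for all }s\ge0.
\]
For a family of vectors, these bounds are required to be uniform. Note that $\|W-E_{S,s}W\|_q\le2\|W-W'\|_q$ for any function $W'$ of the conditioning shocks. Hence $f(Y_i,\theta)$ and $\nabla_\theta f(Y_i,\theta)$ are localized at $i$ in $L^p$, uniformly in $\theta$. By H\"older's inequality, $F_iF_j^\top$ is localized at $\{i,j\}$ in $L^2$.

A block matrix $M$ is \emph{decaying} if $\|M_{ij}\|\le L_n\lambda^{-\gamma'd_n(i,j)}$ for some $\gamma'>1$. Let $|M|_*$ be the largest row or column sum of $(\|M_{ij}\|)$. The Schur test gives $\|M\|\le|M|_*$.

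\begin{lemma}\label{lem:cov}
(i) If $W$ and $W'$ are localized at $S$ and $S'$ in $L^2$, then $\|\Cov(W,W')\|\le L_n\lambda^{-\gamma''d_n(S,S')}$ for some $\gamma''>1$.

(ii) If $M$ is decaying, then $|M|_*$ is moderate. Moreover, for some $c>0$,
\[
|M|_*\le L_n\max_{i,j}\|M_{ij}\|^c\qquad\text{and}\qquad
\bigl|(M_{ij}1\{d_n(i,j)>b\})\bigr|_*\le L_n\lambda^{-cb}\quad\text{for all }b.
\]
\end{lemma}

\begin{proof}
(i) Let $W_0=E_{S,0}W-EW$ and $W_t=E_{S,t}W-E_{S,t-1}W$. Then $W-EW=\sum_{t\ge0}W_t$. Since $\lambda$ is moderate, $\|W_t\|_2\le L_n\lambda^{-\gamma't}$. Decompose $W'$ in the same way. The terms $W_t$ and $W'_u$ are independent when $t+u<d_n(S,S')$. The covariance is therefore at most $L_n\sum_{k\ge d_n(S,S')}(k+1)\lambda^{-\gamma'k}$ in norm. As $\lambda$ is bounded away from one, any $\gamma''\in(1,\gamma')$ works.

(ii) Sum over distances using $V(s)\le L_n\lambda^s$. For the first displayed bound, use $\|M_{ij}\|\le\|M_{ij}\|^c(L_n\lambda^{-\gamma'd_n(i,j)})^{1-c}$ with $(1-c)\gamma'>1$.
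\end{proof}

We next replace $F$ by a bounded array of finite range. For a constant $K_0$, put
\[
r=\lceil K_0\log\log n/\log\lambda\rceil,\qquad B=(\log n)^{K_0}.
\]
Let $H_j$ be the projection of $E_{j,r}F_j$ onto the ball of radius $B$, minus its mean. Projection is 1-Lipschitz, so $H_j$ is localized at $j$ in $L^2$, with bounds that do not depend on $K_0$. Since $EF_j=0$ and fourth moments are bounded,
\[
\|F_j-H_j\|_2\le L_n\lambda^{-\gamma r}+C/B\le L_n(\log n)^{-K_0},
\]
again with $L_n$ free of $K_0$. By Lemma \ref{lem:cov}, we can fix $K_0$ so large that
\begin{equation}\label{eq:H}
\|\Var(F-H)\|\to0 .
\end{equation}
The sequences $B$, $\lambda^r$, and $V(3r)$ are moderate. This value of $r$ is used in Lemmas \ref{lem:mart} and \ref{lem:couple} and in the proof of Theorem \ref{th:lf}.

Call a sequence $a\in\R^{nm}$ \emph{admissible} if $\|a\|=O(1)$ and $|a|_\infty$ is negligible. Define
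\[
H_{ij}=E[H_j\mid\e_1,\dots,\e_i]-E[H_j\mid\e_1,\dots,\e_{i-1}],\qquad
\xi_i=\sum_ja_j^\top H_{ij},\qquad \Lambda_a=\prod_{i=1}^n(1+\xi_i),
\]
where conditional expectations are computed by integrating out the other shocks. Then $\|H_{ij}\|\le2B$, $\sum_iH_{ij}=H_j$, and $H_{ij}=0$ unless $d_n(i,j)\le r$. The $\xi_i$ are martingale differences with sum $a^\top H$. Each $\xi_i$ depends only on the shocks $\e_k$ with $k\le i$ and $d_n(i,k)\le2r$.

\begin{lemma}\label{lem:mart}
Let $a$ be admissible.
\begin{enumerate}
\item[(i)] $\max_i|\xi_i|\le\eta$ for a nonrandom negligible $\eta>0$, and $\Lambda_a$ is a probability density with respect to $P_n$.
\item[(ii)] $E\Lambda_a^q=O(1)$ for every $q\ge1$.
\item[(iii)] $\log\Lambda_a=a^\top F-\frac12a^\top\Gamma a+o_p(1)$, and $a^\top F\stackrel d\to N(0,\sigma^2)$ if $a^\top\Gamma a\to\sigma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\xi_i|\le\eta_i:=2B\sum_{j\in N(i;r)}\|a_j\|$, and $\max_i\eta_i$ is negligible. Each factor $1+\xi_i$ is positive and integrates to one in $\e_i$. This proves (i).

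The sum $\sum_i\eta_i^2\le4B^2V(r)^2\|a\|^2$ is moderate, so $\sum_i\eta_i^3$ and $\sum_i\eta_i^4$ are negligible. Put $U=\sum_i\xi_i^2$. By \eqref{eq:H}, $EU=\Var(a^\top H)=a^\top\Gamma a+o(1)$. Changing $\e_k$ changes $U$ by at most $c_k=\sum_{i\in N(k;2r)}\eta_i^2$, and $\sum_kc_k^2\le V(2r)^2\sum_i\eta_i^4\to0$. The bounded differences inequality \citep{McD} states that
\[
E\exp\{t(U-EU)\}\le\exp\Bigl(\frac{t^2}8\sum_kc_k^2\Bigr)\qquad\text{for all }t\in\R.
\]
Thus $U=a^\top\Gamma a+o_p(1)$, and $Ee^{tU}=O(1)$ for each fixed $t$.

For $|2qx|\le1/2$, we have $(1+x)^{2q}\le e^{2qx}\le(1+2qx)e^{4q^2x^2}$. The Cauchy--Schwarz inequality gives
\[
E\Lambda_a^q\le\Bigl(E\prod_i(1+2q\xi_i)\Bigr)^{1/2}\bigl(Ee^{4q^2U}\bigr)^{1/2}=O(1),
\]
because the first factor equals one. This proves (ii).

Finally, $\log\Lambda_a=a^\top H-U/2+O(\sum_i\eta_i^3)$, and $a^\top(F-H)=o_p(1)$ by \eqref{eq:H}. The martingale differences $\xi_i$ are bounded by $\eta\to0$, and their sum of squares converges in probability to $\sigma^2$. Their sum therefore converges to $N(0,\sigma^2)$ \citep[Theorem 2.3]{McL}.
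\end{proof}

\begin{lemma}\label{lem:couple}
Let $a$ be admissible. Let $\tilde\e_i=(\e_i,u_i,u_i')$, where all components are independent and uniform. There is a function $\e'$ of $\tilde\e$ whose law is $\Lambda_a\,dP_n$ and which has the following properties. Fix $p'\in[2,p)$, $\delta\in(0,1)$, and $K>0$.
\begin{enumerate}
\item[(i)] There is a negligible $\zeta_n$ such that, for all $W\in L^p(P_n)$ and all $i$ and $s$, with $t=\lceil(1-\delta)s\rceil$,
\[
\bigl\|W(\e')-E[W(\e')\mid\tilde\e_j,\ j\in N(i;s)]\bigr\|_{p'}\le C\|W-E_{i,t}W\|_p+\zeta_n\lambda^{-Ks}\|W\|_p .
\]
\item[(ii)] If $W$ is localized at $i$ in $L^p$, then $W(\e')$ is localized at $i$ in $L^{p'}$ with respect to the shocks $\tilde\e$, and $\|W(\e')-W(\e)\|_{p'}$ is negligible. Both conclusions are uniform over a localized family.
\end{enumerate}
\end{lemma}

\begin{proof}
Call node $j$ \emph{active} if $u_j\le\eta$. Construct $\e_1',\dots,\e_n'$ in order. If $j$ is inactive, set $\e_j'=\e_j$. If $j$ is active, use $u_j'$ to draw $\e_j'$ from the density $1+\xi_j(\e_1',\dots,\e_{j-1}',\cdot)/\eta$. The conditional density of $\e_j'$ given its predecessors is then $1+\xi_j$, so $\e'$ has the required law.

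Fix $p''\in(p',p)$. H\"older's inequality and Lemma \ref{lem:mart}(ii) give $\|X(\e')\|_{p''}\le C\|X\|_p$ for every $X$. With $c=1/p'-1/p''$, it follows that
\begin{equation}\label{eq:holder}
\|X(\e')1_{\mathcal E}\|_{p'}\le C\|X\|_p\,P(\mathcal E)^c\qquad\text{for every event }\mathcal E.
\end{equation}

A \emph{chain} is a decreasing sequence of active nodes in which consecutive nodes are within distance $2r$. If no chain of $l+1$ nodes starts at $j$, then $\e_j'$ is determined by the shocks $\tilde\e$ in $N(j;2rl)$. This follows by induction on $l$, since an active node consults only earlier nodes within distance $2r$.

Let $\mathcal E$ be the event that a chain of $l+1$ nodes starts in $N(i;t)$. Counting chains gives
\[
P(\mathcal E)\le V(t)\,(\eta V(2r))^{l+1}.
\]
The variable $(E_{i,t}W)(\e')1_{\mathcal E^c}$ is a function of the shocks $\tilde\e$ in $N(i;t+2rl)$. By \eqref{eq:holder}, its $L^{p'}$ distance from $W(\e')$ is at most
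\[
C\|W-E_{i,t}W\|_p+C\|W\|_p\,P(\mathcal E)^c .
\]
Choose $l=\lfloor(s-t)/(2r)\rfloor$. Then $t+2rl\le s$ and $2r(l+1)\ge s-t+1>\delta s$. Since $\eta$ is negligible and $\lambda^r$ is moderate, for every $K'$ we eventually have $\eta V(2r)\le\eta^{1/2}\lambda^{-2rK'/\delta}$. Hence $P(\mathcal E)\le L_n\eta^{1/2}\lambda^{-(K'-1)s}$. Taking $K'=1+K/c$ proves (i).

The first claim in (ii) follows from (i) with a small $\delta$. For the second, note that $\e'$ and $\e$ agree on $N(i;t)$ except with probability $\eta V(t)$. So, for every $t$,
\[
\|W(\e')-W(\e)\|_{p'}\le L_n\lambda^{-t}+L_n(\eta V(t))^c .
\]
Take $t=\lceil K'\log\log n/\log\lambda\rceil$. The first term is at most $L_n(\log n)^{-K'}$, with $L_n$ free of $K'$, and the second is negligible. Since $K'$ is arbitrary, the claim follows.
\end{proof}

Call a sequence $u\in\R^{nm}$ \emph{approximable} if for every $\delta>0$ there is an integer $t$ such that, for large $n$, some $t$-local $u^\circ$ satisfies $|u^\circ|_\infty\le t$ and $\|u-u^\circ\|\le\delta\sqrt n$.

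\begin{lemma}\label{lem:approx}
Under Assumption \ref{a:hom}, $\Gamma^{-1}Dh$ is approximable for every $h\in\R^d$.
\end{lemma}

\begin{proof}
Approximable sequences form a vector space, which contains $Dh$ by Assumption \ref{a:hom}. We show that $\Gamma$ maps this space into itself. Given $u$ and $\delta$, take $t$ and $u^\circ$ as in the definition. Apply Assumption \ref{a:hom} with tolerance $\delta/t$ to obtain a $t'$-local $\Gamma^\circ$. Then
\[
\|\Gamma u-\Gamma^\circ u^\circ\|\le\|\Gamma\|\,\|u-u^\circ\|+\|(\Gamma-\Gamma^\circ)u^\circ\|\le(\overline c+1)\delta\sqrt n,
\]
and $|\Gamma^\circ u^\circ|_\infty\le tt'$. A $(t+t')$-isomorphism from $i$ restricts to a $t'$-isomorphism from $i$, and to a $t$-isomorphism from each $j\in N(i;t')$. Hence $\Gamma^\circ u^\circ$ is $(t+t')$-local, and $\Gamma u$ is approximable.

It follows that $g(\Gamma)Dh$ is approximable for every polynomial $g$. Since $\|Dh\|=O(\sqrt n)$, approximating $1/x$ uniformly on $[\underline c,\overline c]$ by polynomials completes the proof.
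\end{proof}

\subsection{Proof of Theorem \ref{th:lf}}

\begin{proof}
Write $F^h=F_n(\theta_n+h/\sqrt n)$. We seek an admissible zero of the polynomial map
\[
\Psi(a)=E[\Lambda_aF^h]-\nu,\qquad a\in\R^{nm}.
\]

\emph{Step 1: The Jacobian of $\Psi$ is almost constant.}
Let $a$ be admissible. Then $\partial\Lambda_a/\partial a_j=\Lambda_aS_j$, where $S_j=\sum_iH_{ij}/(1+\xi_i)$. Since $E\Lambda_a=1$ identically in $a$, we have $E[\Lambda_aS_j]=0$. The Jacobian of $\Psi$ therefore has blocks
\[
J(a)_{ij}=\Cov\bigl(F_i^h(\e'),S_j(\e')\bigr),
\]
with $\e'$ as in Lemma \ref{lem:couple}. The vector $S_j$ has a moderate bound and depends only on the shocks in $N(j;3r)$. As $\lambda^r$ is moderate, $S_j$ is localized at $j$ in $L^p$. Also, $\|S_j-H_j\|\le4BV(r)\eta$ and $\|F_i^h-F_i\|_2=O(n^{-1/2})$ are negligible.

Let $J_0=\Cov(F,H)$. By Lemmas \ref{lem:couple}(ii) and \ref{lem:cov}(i), $J(a)-J_0$ is decaying and its largest block is negligible. Lemma \ref{lem:cov}(ii) gives
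\begin{equation}\label{eq:J}
\|J(a)-J_0\|\ \text{ is negligible.}
\end{equation}
This holds along every admissible sequence. It therefore holds uniformly over any sequence of sets on which $\|a\|$ is uniformly bounded and $|a|_\infty$ is uniformly negligible. Moreover, by \eqref{eq:H},
\[
\|J_0-\Gamma\|\le\|\Gamma\|^{1/2}\|\Var(F-H)\|^{1/2}\to0 .
\]

\emph{Step 2: The linearized solution is admissible.}
By Assumption \ref{a:smooth}, $\Psi(0)=Dh/\sqrt n-\nu+e$ with $|e|_\infty=O(1/n)$. Thus $\|\Psi(0)\|=O(1)$ and $|\Psi(0)|_\infty\le L_n/\sqrt n$. Put $a^0=-J_0^{-1}\Psi(0)$, so that $\|a^0-a_n\|\to0$.

The matrix $R=I-J_0/\overline c$ satisfies $\|R\|\le q$ for a constant $q<1$, and $|R|_*\le L_n$. Split the series $a^0=-\overline c^{\,-1}\sum_{l\ge0}R^l\Psi(0)$ at $k=\lceil\sqrt{\log n}\rceil$. This gives
\[
|a^0|_\infty\le CkL_n^{k}n^{-1/2}+Cq^k .
\]
Both terms are negligible, since $L_n^k=n^{o(1)}$. So $a^0$ is admissible.

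\emph{Step 3: An exact solution.}
By \eqref{eq:J}, the norm of $\Psi(a^0)=\int_0^1(J(ta^0)-J_0)a^0\,dt$ is negligible. Consider the closed Euclidean ball with center $a^0$ and negligible radius $2\|J_0^{-1}\Psi(a^0)\|$. The uniform version of \eqref{eq:J} applies on this ball. Hence $a\mapsto a-J_0^{-1}\Psi(a)$ has Lipschitz constant at most $1/2$ there, and maps the ball into itself. Its fixed point $a^*$ is admissible and satisfies $\Psi(a^*)=0$ and $\|a^*-a_n\|\to0$.

\emph{Step 4: Conclusion.}
Let $dQ_n=\Lambda_{a^*}dP_n$. Part (i) is the equation $\Psi(a^*)=0$. Part (ii) follows from Lemma \ref{lem:mart}(iii), since $\|a^*-a_n\|\to0$ and $\|\Gamma\|\le\overline c$. Part (iii) is Lemma \ref{lem:couple}(i) with $W=Y_i$, after each $\tilde\e_i$ is encoded as one uniform variable.

For (iv), choose $\delta$ with $(1-\delta)\gamma>1$. Then (iii) and \eqref{eq:holder} give Assumption \ref{a:dep}. Let $\Gamma'$ and $D'$ be the covariance matrix and mean Jacobian under $Q_n$ at $\theta_n+h/\sqrt n$. As in Step 1, Lemmas \ref{lem:couple}(ii) and \ref{lem:cov} show that $|\Gamma'-\Gamma|_*$ and $\max_i\|D_i'-D_i\|$ are negligible. So Assumptions \ref{a:mom} and \ref{a:hom} carry over, and the information matrix changes by $o(1)$. Assumptions \ref{a:smooth} and \ref{a:sparse} do not involve the law of the data.
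\end{proof}

\subsection{Proof of Corollary \ref{cor:bound}}

\begin{proof}
The construction gives $Q_{n,0}=P_n$. Let $\Delta_n=-n^{-1/2}D^\top\Gamma^{-1}F$. Theorem \ref{th:lf}(ii) and the Cram\'er--Wold device give
\[
\log\frac{dQ_{n,h}}{dP_n}=h^\top\Delta_n-\frac12h^\top\I h+o_{P_n}(1),\qquad\Delta_n\stackrel d\to N(0,\I).
\]
For any sequence of experiments with this expansion and with parameter $\theta_n+h/\sqrt n$, statements (i) and (ii) are the convolution and minimax theorems of \citet[Theorems 3.11.2 and 3.11.5]{VW}. These cover every estimator based on the shocks, and hence every estimator based on the observations.
\end{proof}

\subsection{Proof of Proposition \ref{prop:anon}}

\begin{proof}
The proof of Lemma \ref{lem:cov}(i) now gives $\|\Gamma_{ij}\|\le C\lambda^{-\gamma'd_n(i,j)}$ with $\gamma'>1$. We modify $\Gamma$ in three steps, measuring each error by the root mean square of its row sums.

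Deleting the blocks at distance greater than $s$ costs at most $C\sum_{k>s}\lambda^{-(\gamma'-1)k}$, by Minkowski's inequality. Deleting the rows with $|N(i;s)|>R$ then costs at most $C\lambda^{3s/2}R^{-1/2}$. Let $Y_i^\circ$ be the approximations in the statement, for a given $\delta\le1$. Replacing each remaining block by $\Cov(f(Y_i^\circ,\theta_n),f(Y_j^\circ,\theta_n))$ costs at most $CR\delta$.

The resulting array is $(s+t)$-local and has row sums at most $CR$. The array $D_i^\circ=E\nabla_\theta f(Y_i^\circ,\theta_n)$ is $t$-local, bounded, and within $C\delta$ of $D_i$. Choosing first $s$, then $R$, and then $\delta$ makes all errors arbitrarily small.
\end{proof}

\subsection{Proof of Theorem \ref{th:est}}

\begin{proof}
\emph{Step 1: The information in the instruments.}
For any instrument matrix $Z$ of full column rank, the least squares formula gives
\begin{equation}\label{eq:proj}
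h^\top\bigl(\I_n-\I_n(Z)\bigr)h=\frac1n\min_{u\in\operatorname{col}(Z)}\bigl\|\Gamma^{1/2}(\Gamma^{-1}Dh-u)\bigr\|^2 .
\end{equation}
The column space of our $Z$ contains the vectors with identical blocks, and these alone yield $\bar\I_n$. Hence $\I_n(Z)\succeq\bar\I_n$.

Now impose Assumptions \ref{a:sparse} and \ref{a:hom}, and fix $r$. By Markov's inequality, all but $o(n)$ nodes have $|N(i;r)|\le k:=(\log n)^{1/3}$. These nodes have at most $k2^{k^2}(2^r+1)^{d_xk}=n^{o(1)}$ distinct $r$-types. So at most $o(n)+n^{1-\kappa+o(1)}$ nodes are $r$-rare, and therefore $r_n\to\infty$.

For fixed $t\le r_n$, a bounded $t$-local vector agrees with a bounded element of $\operatorname{col}(Z)$ except at $n/r_n$ nodes or fewer. Lemma \ref{lem:approx} and \eqref{eq:proj} now give $\I_n-\I_n(Z)\to0$. In both parts of the theorem, the eigenvalues of $\I_n(Z)$ are thus bounded away from zero, and it remains to prove the conclusions with $\I_n(Z)$.

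\emph{Step 2: Estimation errors.}
Let $\Gamma^b$ retain the blocks of $\Gamma$ at distance at most $b_n$. Put
\[
\Omega=Z^\top\Gamma Z,\qquad\Omega^b=Z^\top\Gamma^bZ,\qquad A=n^{-1/2}Z^\top D .
\]
Since $Z^\top Z=I$, the eigenvalues of $\Omega$ lie in $[\underline c,\overline c]$ and $\|A\|=O(1)$. The maximality of $b_n$ and Assumption \ref{a:dep} give $\lambda^{-b_n}\le L_nn^{-\beta}$. So $\|\Omega^b-\Omega\|\to0$ by Lemma \ref{lem:cov}(ii).

Let $\mathcal P$ be the set of pairs at distance at most $b_n$, so that $|\mathcal P|\le n^{1+\beta}$. By Lemma \ref{lem:cov}(i), the covariance between entries of $F_iF_j^\top$ and $F_{i'}F_{j'}^\top$ is at most $L_n\lambda^{-\gamma'd_n(\{i,j\},\{i',j'\})}$ in absolute value, for some $\gamma'>1$. For fixed $(i,j)$, these bounds sum over $(i',j')\in\mathcal P$ to at most $L_nn^\beta$. Each pair enters one block of $\hat\Omega$, with weight at most $n^{\kappa-1}$. If $\hat\Omega$ were evaluated at $\theta_n$, its mean would be $\Omega^b$ and its mean squared Frobenius error would therefore be at most $L_nn^{2\kappa+2\beta-1}$.

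Evaluating at $\tilde\theta$ instead changes $\hat\Omega$ by at most
\[
Cn^{\kappa-1}\|\tilde\theta-\theta_n\|\sum_{(i,j)\in\mathcal P}(1+\|Y_i\|)(1+\|Y_j\|)=O_p(n^{\kappa+\beta-1/2}).
\]
There are at most $n^\kappa$ cells. Each column of $\nabla_\theta F_n(\theta_n)$ has a covariance matrix of moderate norm, by Lemma \ref{lem:cov}. With Assumption \ref{a:smooth}, this gives $\|\hat A-A\|=O_p(L_nn^{(\kappa-1)/2})$. Altogether,
\begin{equation}\label{eq:err}
\|\hat\Omega-\Omega^b\|+\|\hat A-A\|=O_p(L_nn^{\kappa+\beta-1/2})=o_p(n^{-\kappa/2}),
\end{equation}
where the last step uses $3\kappa+2\beta<1$. In particular, $\hat\I-\I_n(Z)\stackrel p\to0$.

\emph{Step 3: Linearization.}
Assumption \ref{a:smooth} gives
\[
\bigl\|Z^\top F_n(\tilde\theta)-Z^\top F-\hat A\sqrt n(\tilde\theta-\theta_n)\bigr\|=O_p(n^{-1/2}).
\]
Hence $\sqrt n(\hat\theta-\theta_n)=-\hat\I^{-1}\hat A^\top\hat\Omega^{-1}Z^\top F+o_p(1)$. Since $\|Z^\top F\|=O_p(n^{\kappa/2})$, \eqref{eq:err} allows us to replace $(\hat A,\hat\Omega)$ by $(A,\Omega^b)$ throughout, including inside $\hat\I$. The coefficient matrix is then nonrandom and has $d$ rows, and $\Var(Z^\top F)=\Omega$ is bounded. So we may also replace $\Omega^b$ by $\Omega$, and obtain
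\[
\sqrt n(\hat\theta-\theta_n)=-\I_n(Z)^{-1}A^\top\Omega^{-1}Z^\top F+o_p(1).
\]
For a unit vector $h$, let $a=Z\Omega^{-1}A\,\I_n(Z)^{-1/2}h$. Then $a^\top\Gamma a=1$ and $|a|_\infty=O(n^{(\kappa-1)/2})$, so $a$ is admissible. Lemma \ref{lem:mart}(iii) and the Cram\'er--Wold device complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:er}}

\begin{proof}
(i) Counting paths gives $E|N(i;r)|\le(1+\pi_n)^r$. By Markov's inequality, with probability at least $1-2/\log\log n$,
\[
\frac1n\sum_i|N(i;r)|\le2^r(1+\pi_n)^r\log\log n\qquad\text{for all }r.
\]
This implies Assumption \ref{a:sparse}.

(ii) We first show that, for some fixed $r$, all but $o_p(n)$ nodes have an $r$-type of their own.

\emph{Step 1: A branching process bound.}
Call a rooted tree of depth $k$ \emph{good} if every vertex at depth less than $k$ has between $\pi_n/2$ and $2\pi_n$ children. Let $\iota(T)$ be the number of vertices of $T$ at depth less than $k$. The first $k$ generations of a Poisson$(\pi_n)$ branching process are isomorphic to $T$ with probability
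\[
w_k(T)=\pi_n^{|T|-1}e^{-\pi_n\iota(T)}/|\operatorname{Aut}T| .
\]
Let $q_k$ be the maximum of $w_k$ over good trees.

For each integer $j$ with $|j-\pi_n|\le\sqrt{\pi_n}$, count the children of the root that have exactly $j$ children. These counts are independent Poisson variables with means of order $\sqrt{\pi_n}$. Each takes any given value with probability at most $1/2$, so $q_2\le2^{-\sqrt{\pi_n}}$. If the root of a good tree of depth $k+1$ has $j$ children, then $w_{k+1}(T)\le j!\,q_k^j$. Hence, for $k\ge2$,
\[
q_{k+1}\le(2\pi_nq_k)^{\pi_n/2}\le q_k^{\pi_n/4}.
\]
Since $\pi_n\ge(\log n)^\delta$, we can fix $k$ with $q_k\le n^{-3}$.

\emph{Step 2: Most types are unique.}
For adjacent nodes $u,v$, the \emph{branch} $(u,v)$ is the radius-$k$ neighborhood of $v$ in $G_n-u$, rooted at $v$. Call two branches $(u,v)$ and $(u',v')$ \emph{twins} if they are disjoint copies of the same good tree $T$, and $u\ne u'$ lie outside both. Since $|T|$ is moderate, the expected number of twins of shape $T$ is at most
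\[
\frac{n^{2|T|+2}}{|\operatorname{Aut}T|^2}\Bigl(\frac{\pi_n}n\Bigr)^{2|T|}\Bigl(1-\frac{\pi_n}n\Bigr)^{2\iota(T)(n-2|T|-2)}\le2n^2\pi_n^2w_k(T)^2 .
\]
The sum over good $T$ is at most $2n^2\pi_n^2q_k\to0$. So there are no twins, with probability approaching one.

Let $r=k+1$. Call $i$ \emph{typical} if $N(i;4r)$ induces a tree and all its nodes have degree in $[\pi_n/2+1,2\pi_n]$. Counting paths and short cycles, and using Chernoff's bound for degrees, a given node is atypical with probability $O(L_n/n+\pi_n^{4r}e^{-c\pi_n})\to0$.

Suppose that $\tau$ is an $r$-isomorphism from a typical node $i$ to some $j\ne i$. If $d_n(i,j)>2r$, then $(i,v)$ and $(j,\tau(v))$ are twins for any neighbor $v$ of $i$. Otherwise both neighborhoods lie in the tree $N(i;4r)$. Since $i$ has at least three neighbors, we can choose $v$ so that neither $v$ nor $\tau(v)$ lies on the path from $i$ to $j$. Again the two branches are twins. Thus, in the absence of twins, every typical node has a unique $r$-type.

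We may therefore choose $\mathcal G_n$ so that the set $\mathcal U$ of nodes with unique $r$-types has $n-o(n)$ elements and the maximum degree is moderate.

\emph{Step 3: No estimator attains the bound.}
Let $\Sigma_n$ consist of the vectors $\sigma\in\{1,2\}^n$ that equal one outside $\mathcal U$ and have between $|\mathcal U|/2-n^{3/4}$ and $|\mathcal U|/2+n^{3/4}$ entries equal to two. Take $\Theta=[-1,1]$. For each $h\in\R$ and each sequence $\sigma\in\Sigma_n$, let
\[
Y_i=h/\sqrt n+\sigma_ie_i,
\]
with independent standard normal $e_i$. Here $\vartheta_{n,s}=0$, so Assumption \ref{a:dep} holds with $\lambda_n$ equal to the maximum degree plus two. The matrix $\Gamma$ is diagonal and $r$-local, and $\I_n=n^{-1}\sum_i\sigma_i^{-2}\to5/8$. So all the stated assumptions hold.

Suppose that $\sqrt nT_n-h\stackrel d\to N(0,8/5)$ for all these arrays. For each $h$, the convergence is then uniform over $\Sigma_n$. Draw $\sigma_i$, $i\in\mathcal U$, independently and uniformly from $\{1,2\}$. As $\sigma\in\Sigma_n$ with probability approaching one, the same limit holds under the resulting mixture.

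Under the mixture, the $Y_i$ with $i\in\mathcal U$ are i.i.d.\ from the location family of $\frac12N(0,1)+\frac12N(0,4)$. The other $o(n)$ observations contribute $o_p(1)$ to the log likelihood ratios. The mixture experiment is thus locally asymptotically normal, with information
\[
E\bigl[E(e_i/\sigma_i\mid\sigma_ie_i)^2\bigr]<E\bigl[(e_i/\sigma_i)^2\bigr]=5/8 .
\]
The inequality is strict because $\sigma_i$ is not a function of $\sigma_ie_i$. So $T_n$ is regular in this experiment, with limit variance below the inverse information. This contradicts the convolution theorem.
\end{proof}

\subsection{Proof of Theorem \ref{th:gmm}}

\begin{proof}
(i) Under local transitivity, a bounded $t$-local vector is within $o(\sqrt n)$ of a vector with identical blocks. Apply Lemma \ref{lem:approx} and \eqref{eq:proj} with a single cell.

(ii) Let $\Delta\ge1$ bound the degrees. For each $r$, the number of $r$-types is bounded. Since local transitivity fails, there are $r\ge2$, $c>0$, and a subsequence along which a largest $r$-type $S$ satisfies $cn\le|S|\le(1-c)n$. For $S'\in\{S,S^c\}$, define
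\[
M^{S'}_{ij}=1\{i,j\in S',\ 0<d_n(i,j)\le2\}.
\]

We claim that, along a further subsequence, one of these two matrices has at least $c'n$ nonzero rows, for some $c'>0$. Suppose instead that both have $o(n)$ nonzero rows. Among a node and any two of its neighbors, two lie on the same side of the partition $\{S,S^c\}$. Hence every node of degree at least two is within distance one of a nonzero row. It follows that all but $o(n)$ nodes are isolated or belong to components of size two. Each of these two classes is an $r$-type. Since $cn\le|S|\le(1-c)n$, the second class has at least $cn-o(n)$ members. All of them give nonzero rows, which is a contradiction.

Let $M$ be the matrix given by the claim, and let $R_i\le\Delta^2$ be its row sums. Put $t=1/(2\Delta^2)$ and
\[
Y_i=\theta_n+\sqrt{1-tR_i}\,e_i+\sqrt t\sum_jM_{ij}e_{\{i,j\}} .
\]
All the $e$'s are independent standard normal, and $e_{\{i,j\}}$ is part of the shock of node $\min\{i,j\}$. Off the subsequence, take $M=0$. Then $Y_i\sim N(\theta_n,1)$ and $\vartheta_{n,s}=0$ for $s\ge2$. The matrix $\Gamma=I+tM$ is $(r+2)$-local, with eigenvalues in $[1/2,3/2]$. So Assumptions \ref{a:dep}--\ref{a:hom} hold.

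Let $\mu$ be the spectral measure of $\Gamma$ at the unit vector $n^{-1/2}(1,\dots,1)^\top$. Its variance is $t^2$ times the empirical variance of the $R_i$. Along the subsequence, at least $c'n$ row sums are one or more, and at least $cn$ are zero. The variance of $\mu$ is therefore at least $t^2cc'$, and
\[
\frac{\I_n}{\bar\I_n}=\int x^{-1}d\mu\int x\,d\mu=1+\frac12\iint\frac{(x-y)^2}{xy}\,d\mu(x)\,d\mu(y)\ge1+\frac49t^2cc' .\qedhere
\]
\end{proof}

\end{document}
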